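\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\setlist{nosep}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{asp}{Assumption}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\av}{\mathrm{av}}
\newcommand{\fin}{\mathrm{fin}}
\newcommand{\Mar}{\mathrm{Mar}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{\bf The Value of Pure Noise for Multi-Stage Stationary Treatment Policies and the Validity of Variable Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

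\begin{document}
\maketitle

\begin{abstract}
A stationary treatment policy applies one decision rule at all $T$ stages of a study. Variable selection for such policies rests on the premise that the optimal rule can ignore a variable that is independent of everything else. We determine when this premise is true and by how much it can fail. A stationary noise process can be ignored in every environment if and only if it is exchangeable. This remains so when only fully observed, time-homogeneous Markov environments are allowed. In such an environment, any ergodic noise that is not i.i.d.\ can raise the optimal probability of a good final outcome from nearly zero to nearly one. We then find the sharp dependence on the horizon. For Gaussian autoregressive noise with correlation $\rho$, in any dimension, the largest gain in a Markov environment has order $\min(1,\rho\sqrt{\log T})$ for the average reward and $\min(1,\rho\log T)$ for the final outcome. Without the Markov property it has order $\min(1,\rho\sqrt T)$. The Markov upper bounds come from an entropy balance that limits what a stationary policy can know about elapsed time. As a consequence, every value-consistent learner of a logistic stationary policy can be forced to select pure noise. One free intercept per stage removes the problem, and no smaller linear space of intercepts does.
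\end{abstract}

\section{Introduction}

In the management of chronic disease, the same treatment decision is made many times from the same list of measurements. A multi-stage stationary treatment policy (MSTP) makes all of these decisions with one rule. \citet{gao2023} estimate a sparse logistic MSTP from a micro-randomized trial and construct confidence intervals for its coefficients, so that an investigator can decide which measurements are worth collecting. Related work treats regimes with shared parameters \citep{chakraborty2016} and high-dimensional inference for single-stage rules \citep{wu2021,liang2022}.

Reading a nonzero coefficient as evidence about a biomarker requires a premise: if the biomarker is independent of the patient's condition and has no effect on it, the optimal policy has no use for it. The same premise is the usual reason to expect a sparse optimal policy. In the simulations of \citet{gao2023}, for instance, the noise features are Gaussian and autoregressive, and the optimal policy is computed with their coefficients set to zero. The premise is true for unrestricted rules that may change with the stage, and for discounted Markov decision processes. These facts support the methods that remove exogenous or redundant state variables in reinforcement learning \citep{dietterich2018,efroni2022,ma2023}.

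When part of the state is hidden, it is known that a stationary policy can be improved by a clock, a memory or a correlation device \citep{singh1994,peshkin1999,bernstein2005}. Here is a variant of the absent-minded driver of \citet{piccione1997}. There are two stages and no features, and the patient benefits if exactly one of two prompts is sent. A stationary policy succeeds with probability at most $1/2$. Now let it see a standard Gaussian variable whose two values have correlation $-\rho$. Prompting when this variable is positive succeeds with probability $1/2+\arcsin(\rho)/\pi$.

Two conditions would seem to exclude such examples. If the features form a time-homogeneous Markov state, the policy lacks only the stage number \citep[see][]{pardo2018}. If the noise is stationary, it says nothing about the stage number. We show that these two conditions together are not enough. A policy cannot change the noise, but it can wait until the noise takes a chosen value before moving to the next state. Serial dependence then carries a message forward. The state and the noise jointly reveal more about elapsed time than the state does alone.

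The paper has three main results. (1) We identify exactly the largest value that a stationary noise process can add to an MSTP. It equals the probability that the ergodic component of the noise is not i.i.d., and for final outcomes it is approached in Markov environments. In particular, the premise holds in every Markov environment if and only if the noise is exchangeable. (2) We give matching upper and lower bounds in the horizon and the autocorrelation. For Gaussian autoregressive noise, the Markov property reduces the dependence on the horizon from $\sqrt T$ to $\sqrt{\log T}$ or $\log T$, according to the criterion. These bounds do not depend on the number of states or of noise variables. (3) We show that inference for logistic MSTPs can declare pure noise significant even when the intervals are correct for their target, and we identify the intercepts that must be added to prevent this. To our knowledge, neither the characterization nor the rates were known.

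Several ingredients come from earlier work. Conditionally i.i.d.\ signals appear as symmetric correlation devices in \citet{stein2013}. We use the characterization of exchangeability of \citet{kallenberg1988} and the reduction to Markov policies of \citet{derman1966}. Selecting an extreme observation to exploit a weak correlation is an idea from distributed estimation \citep{hadar2019a}, and our $\rho\sqrt T$ upper bound parallels the bound of order $\rho^2$ per communicated bit in \citet{hadar2019b}. The Markov upper bounds use strong data processing \citep{ahlswede1976,polyanskiy2016} and hypercontractivity \citep{nelson1973,borell1982}. The new steps are an entropy balance for elapsed time and a construction that records a policy's answers in elapsed time.

Section~\ref{sec:method} defines the value of noise and two ways of removing noise from a policy. Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} discusses their scope. All proofs are in Appendix~\ref{sec:proofs}.

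\section{Methodology}\label{sec:method}

At stage $t\in\{1,\dots,T\}$, a subject has a state $X_t$ in a finite set $\cX$ of arbitrary size and receives a treatment $A_t\in\{-1,1\}$. Let $H_t=(X_{1:t},A_{1:t-1})$. A \emph{general environment} consists of a law for $X_1$, transition probabilities $P_t(x_{t+1}\mid H_t,A_t)$, and mean rewards $R_t=r_t(H_t,A_t)\in[0,1]$. It is a \emph{Markov environment} if these have the form $P(x_{t+1}\mid X_t,A_t)$ and $r(X_t,A_t)$, with $P$ and $r$ not depending on $t$. We also observe variables $Z_t\in\bbR^d$.

\begin{asp}[Pure noise]\label{asp:noise}
The sequence $Z=(Z_t)_{t\ge1}$ is drawn first. Conditionally on $Z$, the initial state, transitions and rewards follow the environment, which does not depend on $Z$.
\end{asp}

Assumption~\ref{asp:noise} is in force throughout. An MSTP is a measurable rule $\pi(a\mid x,z)$ from which $A_t$ is drawn at every stage, with fresh randomization. It is \emph{noise-free} if it does not depend on $z$. It is a \emph{threshold policy} if it takes action $-1$ when $z\le c_x$ coordinatewise and action $1$ otherwise, for some vectors $c_x$. We consider the average reward and the final outcome,
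\[
V^{\av}(\pi)=\frac1T\sum_{t=1}^T\bbE^\pi R_t,\qquad V^{\fin}(\pi)=\bbE^\pi R_T .
\]
The first is the value function of \citet{gao2023} divided by $T$.

\subsection{The Value of Noise}

For either criterion, the gain from $Z$ in a given environment is
\[
\sup_{\pi}V(\pi)-\sup_{\pi\text{ noise-free}}V(\pi),
\]
where both suprema are over MSTPs. The noise-free policies may randomize and need not be parametric. A positive gain is therefore caused neither by a need for coin flips nor by a misspecified link function. We write $G^{\av}_{\Mar}(T)$ and $G^{\fin}_{\Mar}(T)$ for the supremum of the gain over Markov environments with horizon $T$, and $G^{\av}_{\gen}(T)$ and $G^{\fin}_{\gen}(T)$ for the supremum over general environments.

The law of a stationary process is a mixture of stationary ergodic laws. Let $\nu_Z$ be the random ergodic component, that is, the conditional law of $Z$ given its shift-invariant $\sigma$-field. Define
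\[
p(Z)=\bbP(\nu_Z\text{ is not the law of an i.i.d.\ sequence}).
\]
By de Finetti's theorem, $p(Z)=0$ if and only if $Z$ is exchangeable.

\subsection{Removing Noise from a Given Policy}

In a Markov environment, we associate with each MSTP $\pi$ the noise-free MSTP
\begin{equation}\label{equ:reduced}
\bar\pi(a\mid x)=\frac{\sum_{t=1}^T\omega_t\,\bbP^\pi(X_t=x,A_t=a)}{\sum_{t=1}^T\omega_t\,\bbP^\pi(X_t=x)},
\end{equation}
defined arbitrarily at states that are never visited. We write $\bar\pi^{\fin}$ for the weights $\omega_t=1$ and $\bar\pi^{\av}$ for the weights $\omega_t=T-t+1$. The decreasing weights come from a study in which subjects enter at uniformly distributed times. The mean reward on the last day of that study equals $V^{\av}$.

\subsection{Removing Noise from the Inferential Target}

For feature vectors $x$, a temperature $\tau>0$ and a linear subspace $\cS\subseteq\bbR^T$, let $\Pi_{\cS}$ consist of the policies
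\begin{equation}\label{equ:logistic}
\pi_t(a\mid x,z)=\operatorname{expit}\{a(\alpha_t+\beta^\top x+\gamma^\top z)/\tau\},
\qquad \alpha\in\cS,\quad \norm\beta_2^2+\norm\gamma_2^2\le1,
\end{equation}
where $\operatorname{expit}(u)=1/(1+e^{-u})$. The class $\Pi$ of \citet{gao2023} has a single intercept $\alpha_t=\theta_0$ and the constraint $\norm{(\theta_0,\beta,\gamma)}_2\le1$. For variable selection we propose $\cS=\bbR^T$. The slopes are still shared by all stages and keep their interpretation.

\section{Theoretical Results}\label{sec:theory}

The first theorem requires only stationarity of the noise.

\begin{thm}\label{thm:exact}
Let $Z$ be stationary.
\begin{enumerate}[label=(\alph*)]
\item For every $T$, each of the four gains is at most $p(Z)$.
\item As $T\to\infty$, the gains $G^{\fin}_{\Mar}(T)$, $G^{\fin}_{\gen}(T)$ and $G^{\av}_{\gen}(T)$ converge to $p(Z)$.
\item If $p(Z)>0$, then $\liminf_{T\to\infty}G^{\av}_{\Mar}(T)>0$.
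\end{enumerate}
Hence each of the four gains vanishes for all $T$ if and only if $Z$ is exchangeable. The lower bounds are achieved with threshold policies.
\end{thm}

A baseline variable measured repeatedly with i.i.d.\ errors is exchangeable, so it adds nothing. An ergodic process with any serial dependence has $p(Z)=1$. For such a process and any $\epsilon>0$, there is a Markov environment in which every noise-free MSTP has $V^{\fin}\le\epsilon$ and a threshold policy has $V^{\fin}\ge1-\epsilon$.

Theorem~\ref{thm:exact} does not say how long the study must be. For that question we consider two kinds of Markov noise. We write $\KL$ for the Kullback--Leibler divergence.

\begin{asp}[Contracting noise]\label{asp:contract}
$Z$ is a stationary Markov chain. Its transition operator $K$ satisfies $\KL(Kp\,\|\,Kq)\le\kappa\KL(p\,\|\,q)$ for all laws $p,q$ on its state space and some $\kappa<1$.
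\end{asp}

\begin{asp}[Gaussian noise]\label{asp:gauss}
$Z_1\sim N(0,I_d)$ and $Z_{t+1}=BZ_t+(I_d-BB^\top)^{1/2}\varepsilon_t$, where the $\varepsilon_t$ are independent standard Gaussian vectors and $\norm B_{\mathrm{op}}\le\rho<1$.
\end{asp}

The symmetric chain on $\{-1,1\}$ with lag-one correlation $\rho$ satisfies Assumption~\ref{asp:contract} with $\kappa=\rho^2$ \citep{ahlswede1976}. We call it two-state noise. Assumption~\ref{asp:gauss} covers any number of independent standardized AR(1) variables with coefficients in $[-\rho,\rho]$. It needs a separate argument, because a Gaussian autoregression with a nonzero coefficient satisfies Assumption~\ref{asp:contract} for no $\kappa<1$.

\begin{thm}\label{thm:upper}
Consider any Markov environment with $T\ge3$ and any MSTP $\pi$.
\begin{enumerate}[label=(\alph*)]
\item Under Assumption~\ref{asp:contract},
\[
|V^{\av}(\pi)-V^{\av}(\bar\pi^{\av})|\le\sqrt{\frac{\kappa}{2(1-\kappa)}},\qquad
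|V^{\fin}(\pi)-V^{\fin}(\bar\pi^{\fin})|\le\sqrt{\frac{\kappa(1+\log T)}{2(1-\kappa)}} .
\]
\item Under Assumption~\ref{asp:gauss}, with a universal constant $C$,
\[
|V^{\av}(\pi)-V^{\av}(\bar\pi^{\av})|\le C\rho\sqrt{\log T},\qquad
|V^{\fin}(\pi)-V^{\fin}(\bar\pi^{\fin})|\le C\rho\log T .
\]
\end{enumerate}
\end{thm}

Thus weakly dependent noise variables can all be discarded together at a small cost. The next theorem shows that all four orders are sharp, and gives the order without the Markov property.

\begin{thm}\label{thm:rates}
Fix $\rho_0<1$. There is $T_0$ such that the gains have the following orders for all $T\ge T_0$ and $0<\rho\le\rho_0$. The implied constants and $T_0$ depend only on $\rho_0$.
\begin{center}
\begin{tabular}{lccc}
\toprule
Noise & $G^{\av}_{\Mar}(T)$ & $G^{\fin}_{\Mar}(T)$ & $G^{\av}_{\gen}(T)$ and $G^{\fin}_{\gen}(T)$\\
\midrule
Two-state & $\rho$ & $\min(1,\rho\sqrt{\log T})$ & $\min(1,\rho\sqrt T)$\\
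Gaussian, any $d\ge1$ & $\min(1,\rho\sqrt{\log T})$ & $\min(1,\rho\log T)$ & $\min(1,\rho\sqrt T)$\\
\bottomrule
\end{tabular}
\end{center}
In the second row, $Z$ satisfies Assumption~\ref{asp:gauss} and one of its coordinates is an AR(1) process with coefficient $\rho$. The lower bounds are achieved by thresholding that coordinate.
\end{thm}

The logarithms have two sources. A policy that may wait $W$ stages can find a Gaussian observation of size $\sqrt{\log W}$, which strengthens the message left in the noise. Separately, elapsed time has about $\log T$ digits, and a final outcome can reward one message for each digit. Each effect contributes a factor $\sqrt{\log T}$.

A threshold policy for scalar noise is linear in the noise and the state indicators. The lower bounds therefore apply to logistic policies.

\begin{cor}\label{cor:false}
Let $Z$ be real-valued, stationary and not exchangeable. There is a Markov environment, with the state indicators as features, such that the following holds for all sufficiently small $\tau$. There are $c,\gamma_0>0$ such that every policy in $\Pi$ whose average reward is within $c$ of the maximum over $\Pi$ has $|\gamma|\ge\gamma_0$.
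\end{cor}

In this environment, any estimator whose value converges in probability to the optimum selects $Z$ with probability tending to one. Any interval whose length tends to zero, and which covers the optimal coefficient at asymptotic level $95\%$, excludes zero with limiting probability at least $95\%$. The difficulty lies in the target, so a better estimator cannot remove it. Changing the target does.

\begin{thm}\label{thm:repair}
Fix $T$ and $\tau>0$, and allow any noise process, stationary or not.
\begin{enumerate}[label=(\alph*)]
\item If $\cS=\bbR^T$, then in every environment and for either criterion, imposing $\gamma=0$ does not change the supremum of the value over $\Pi_{\cS}$. If there is a unique maximizer, it has $\gamma=0$.
\item If $\cS\ne\bbR^T$, there are an environment and a noise process for which imposing $\gamma=0$ strictly lowers the supremum of $V^{\av}$ over $\Pi_{\cS}$.
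\end{enumerate}
\end{thm}

With stage-specific intercepts and a unique maximizer, a valid test that an optimal coefficient is zero is therefore also a valid test that the variable is pure noise.

\section{Discussion}\label{sec:discussion}

A variable can enter an optimal stationary policy because it describes the patient, or because the policy uses it as a memory. In the second case a simulated copy would serve equally well, and nothing is gained by measuring it. Our results say which stationary noise processes can play the second role and how much they can be worth. They concern the meaning of the optimal coefficients, and they do not contradict coverage results for those coefficients.

The lower bounds are worst cases over environments constructed for the purpose. We do not claim that the effect is large in any particular trial, or in the simulations of \citet{gao2023}. The extremal Markov environments mix slowly, and for the average reward this is necessary. If the average-reward optimality equation has a solution with constant gain and with bias of span $h$, summing it over the stages bounds the value of noise by $2h/T$.

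The reduced policy \eqref{equ:reduced} need not be logistic in a prescribed set of features. For a prescribed logistic class, Theorem~\ref{thm:repair} is the relevant guarantee. Inference with $T$ free intercepts when $T$ grows with the sample size is not treated here. We have also not determined the limit of $G^{\av}_{\Mar}(T)$ for a general stationary process.

\appendix
\section{Theoretical Proofs}\label{sec:proofs}

Logarithms are natural. The positive constants $c$ and $C$ may change from line to line.

\subsection{Recall Games}

A \emph{gadget} is a finite acyclic controlled Markov chain that is left after a bounded number of stages. A stage is \emph{idle} if its action has no effect. A \emph{recall game} has $k$ rounds with disjoint sets of states. Round $i$ has three parts.
\begin{enumerate}
\item In one stage, the environment tosses a fair coin $B_i\in\{-1,1\}$.
\item The subject passes through one of two gadgets, chosen by $B_i$.
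\item Both gadgets lead to the same state $q_i$. The action at $q_i$ is the \emph{guess}, and $Y_i$ is the indicator that it equals $B_i$.
\end{enumerate}
The payoff is $u(Y)$ for a function $u:\{0,1\}^k\to[0,1]$. A \emph{detour} is a path of idle states inserted between the coin and the gadget, or after the guess.

Under a noise-free MSTP, the guess is drawn from $\pi(\cdot\mid q_i)$ independently of everything before it. So, with or without detours,
\begin{equation}\label{equ:fair}
Y_1,\dots,Y_k\text{ are independent Bernoulli}(1/2)\text{ under every noise-free MSTP.}
\end{equation}
The next lemma shows that a Markov environment can pay for correct guesses although its state forgets the coins.

\begin{lem}\label{lem:embed}
Suppose that a recall game always lasts fewer than $D$ stages. It can be run in an environment where, for every policy, the following holds.
\begin{enumerate}[label=(\alph*)]
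\item If $T>D$: the environment is general, there are no detours, $V^{\fin}=\bbE u(Y)$ and $V^{\av}=(1-D/T)\bbE u(Y)$.
\item If $T\ge3^kD$: the environment is Markov and $V^{\fin}=\bbE u(Y)$.
\item If $k=1$ and $T\ge5(D+1)$: the environment is Markov and $V^{\av}=\lambda(1+\bbE Y_1/2)$ for a constant $\lambda\ge1/5$.
\end{enumerate}
\end{lem}

\begin{proof}
For (a), move to an absorbing state after the game. Pay $u(Y)$, which is a function of the history, at each stage $t>D$.

For (b) and (c), insert one detour in round $i$ if $B_i=1$, and another of the same length if the guess is $-1$. The number $e_i\in\{0,1,2\}$ of detours in round $i$ equals $1$ exactly when $Y_i=1$. After the last round, the subject walks along new states $s_1,s_2,\dots,s_T$. If $N$ stages precede this walk, then $X_t=s_{t-N}$ for $t>N$. Let $N_0<D$ be the number of these $N$ stages spent outside detours.

For (b), give the detours of round $i$ the length $3^{i-1}D$. Then
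\[
N=N_0+D\sum_{i=1}^k3^{i-1}e_i<3^kD\le T .
\]
The $e_i$ are the ternary digits of $\lfloor N/D\rfloor$. Thus the state $X_T=s_{T-N}$ determines $Y$, and we define its reward to be $u(Y)$. All other rewards are zero.

For (c), increase $D$ by one if necessary so that $T-D$ is even. Give both detours the length $L=(T-D)/2$. Assign reward $(L-D)/(2L)$ to each detour state, reward $1$ to $s_j$ for $D<j\le L$, and reward $0$ elsewhere. The walk lasts $(2-e_1)L+D-N_0$ stages. This is between $1$ and $D$ if $e_1=2$, and it exceeds $L$ otherwise. The total reward is therefore $L-D$ if $e_1\in\{0,2\}$ and $3(L-D)/2$ if $e_1=1$. Finally, $\lambda=(L-D)/T=(T-3D)/(2T)\ge1/5$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

We use the following result of \citet{kallenberg1988}, in the form stated by \citet{berti2004}. A stationary sequence is exchangeable if and only if $(Z_1,\dots,Z_j,Z_{j+1})$ and $(Z_1,\dots,Z_j,Z_{j+2})$ have the same law for every $j$.

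A \emph{test} $w$ is a pair of deterministic gadgets, together with thresholds for their states and for the guess. Let $f_{w,b}(z_1,z_2,\dots)$ be the indicator that the threshold policy guesses correctly when the coin is $b$ and the noise from the start of the gadget onward is $z_1,z_2,\dots$. For a stationary law $\nu$, define the advantage
\[
\eta_w(\nu)=\frac12\int(f_{w,1}+f_{w,-1})\,d\nu-\frac12 .
\]

\begin{lem}\label{lem:test}
There is a countable family of tests such that every stationary law $\nu$ that is not exchangeable has $\eta_w(\nu)>0$ for some $w$ in the family.
\end{lem}

\begin{proof}
Fix $j\ge1$ and rational vectors $c_1,\dots,c_j,c$. The gadget for $b=1$ has $j$ stages with thresholds $c_1,\dots,c_j$, and its state records the actions. It ends at once if all $j$ actions are $-1$, and after one further idle stage otherwise. The gadget for $b=-1$ has $j+1$ idle stages. The guess has threshold $c$. With $E=\{Z_1\le c_1,\dots,Z_j\le c_j\}$,
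\[
2\eta_w(\nu)=\nu(E,\,Z_{j+2}\le c)-\nu(E,\,Z_{j+1}\le c).
\]
By Kallenberg's theorem and the right continuity of distribution functions, this is nonzero for some choice. Exchanging the two gadgets changes its sign, so we include both orders in the family.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
(a) Let $V_0$ be the best noise-free value. If $\nu_Z$ is i.i.d.\ with marginal $\mu$, then conditionally on $\nu_Z$ the policy $\pi$ acts as the noise-free MSTP $\int\pi(a\mid x,z)\mu(dz)$. Hence $V(\pi)\le\{1-p(Z)\}V_0+p(Z)\le V_0+p(Z)$.

(c) Apply Lemma~\ref{lem:test} to the law of $Z$ to obtain a test with advantage $\eta>0$. Play it once, using Lemma~\ref{lem:embed}(c). The gadget starts at a time independent of $Z$, so stationarity gives $\bbE Y_1=1/2+\eta$. By \eqref{equ:fair}, the gain is at least $\eta/10$ for all large $T$.

(b) Fix $\epsilon>0$. An ergodic exchangeable law is i.i.d. By Lemma~\ref{lem:test}, there are therefore tests $w_1,\dots,w_J$ and $\eta>0$ such that the event
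\[
F=\Big\{\max_{l\le J}\eta_{w_l}(\nu_Z)\ge3\eta\Big\}
\]
has probability at least $p(Z)-\epsilon$. Choose $n$ with $Je^{-2n\eta^2}\le\epsilon$. Play each test $n$ times, for $k=Jn$ rounds in all. Let $u=1$ if some test is won in at least $(1/2+\eta)n$ of its rounds, and $u=0$ otherwise. By \eqref{equ:fair} and Hoeffding's inequality, every noise-free MSTP has $\bbE u(Y)\le\epsilon$.

To control the dependence between rounds, begin both gadgets of round $i$ with an idle period whose length is uniform on $\{1,\dots,M_i\}$. We choose $M_1,\dots,M_k$ in turn. The starting time of this idle period is the sum of a number of ordinary stages and a total detour length. The first is bounded in terms of the earlier gadgets. The second takes at most $3^i$ values in Lemma~\ref{lem:embed}(b), whatever $D$ is, and is zero in Lemma~\ref{lem:embed}(a). So the starting time lies in a deterministic set of at most $N_i$ integers, where $N_i$ depends only on the tests and on $M_1,\dots,M_{i-1}$.

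For a test $w$, a coin value $b$ and a fixed $t$, consider the event
\begin{equation}\label{equ:birkhoff}
\Big|\frac1M\sum_{v=1}^Mf_{w,b}(Z_{t+v},Z_{t+v+1},\dots)-\int f_{w,b}\,d\nu_Z\Big|>\eta .
\end{equation}
Its probability does not depend on $t$, and it tends to zero as $M\to\infty$ by the ergodic theorem. Choose $M_i$ so that it is at most $\epsilon/(2kN_i)$ for the test of round $i$ and both values of $b$. Then choose $D$ and apply Lemma~\ref{lem:embed}(a) or (b). Outside an event of probability at most $\epsilon$, determined by $Z$, inequality \eqref{equ:birkhoff} fails for every round, coin value and possible starting time.

Condition on a noise path in $F$ outside this event, and take $l$ with $\eta_{w_l}(\nu_Z)\ge3\eta$. Given all earlier rounds, the next coin is fair and the next idle length is uniform. So the threshold policy wins each round of test $w_l$ with conditional probability at least $1/2+2\eta$. Its number of wins stochastically dominates a binomial variable with these parameters, and $u=1$ with conditional probability at least $1-\epsilon$. Hence $\bbE u(Y)\ge p(Z)-3\epsilon$. By Lemma~\ref{lem:embed}, each of the three gains has lower limit at least $p(Z)-4\epsilon$. Let $\epsilon\to0$ and use (a).
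\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $Z$ be a stationary Markov chain with marginal law $\mu$ and transition operator $K$. Extend it backward by one step to $Z_0$. Let a subject enter at an independent calendar time $S$, so that at calendar time $t\ge S$ the subject is in stage $t-S+1$. For the final outcome, take $S=1$ and $b=1+\log T$. For the average reward, take $S$ uniform on $\{1,\dots,T\}$ and $b=1$. In both cases, the value of an MSTP is its expected reward at calendar time $T$.

For $1\le t\le T$, define the finite measures
\begin{align*}
m(t,x,dz)&=\bbP^\pi(S\le t,\ X_{t-S+1}=x,\ Z_{t-S+1}\in dz),\\
m^-(t,x,dz)&=\bbP^\pi(S\le t,\ X_{t-S+1}=x,\ Z_{t-S}\in dz).
\end{align*}
They have the same marginal $m(t,x)$ and the same total mass $\ell=\bbE(T-S+1)\le T$. Let $p_{t,x}$ and $q_x$ be the conditional laws of $z$ under $m^-$, given $(t,x)$ and given $x$. Since $Z$ is Markov and is pure noise, the corresponding laws under $m$ are $Kp_{t,x}$ and $Kq_x$. Set
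\begin{equation}\label{equ:info}
I^-=\sum_{t,x}m(t,x)\KL(p_{t,x}\,\|\,q_x),\qquad
I=\sum_{t,x}m(t,x)\KL(Kp_{t,x}\,\|\,Kq_x).
\end{equation}
These are $\ell$ times the conditional mutual information of time and noise given the state, under $m^-/\ell$ and $m/\ell$. Both are finite because time takes finitely many values.

\begin{lem}\label{lem:reduce}
For either criterion and the corresponding policy \eqref{equ:reduced}, $|V(\pi)-V(\bar\pi)|\le\sqrt{I/2}$.
\end{lem}

\begin{proof}
Let $\pi_t(\cdot\mid x)$ be the average of $\pi(\cdot\mid x,z)$ over $z\sim Kp_{t,x}$. The average over $z\sim Kq_x$ is $\bar\pi(\cdot\mid x)$, because stage $j$ has weight $\bbP(S\le T-j+1)$ in $m$, which is proportional to $\omega_j$.

Let $Q$ be the law of the entry time, states and actions when $\pi_t$ is used at calendar time $t$. Let $\bar Q$ be their law under $\bar\pi$. The environment is Markov, so induction on $t$ shows that the state--action pair at each calendar time has the same law under $Q$ as under $\pi$. In particular, the expected reward at calendar time $T$ under $Q$ is $V(\pi)$. The chain rule and data processing give
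\[
\KL(Q\,\|\,\bar Q)=\sum_{t,x}m(t,x)\KL\{\pi_t(\cdot\mid x)\,\|\,\bar\pi(\cdot\mid x)\}\le I .
\]
Pinsker's inequality completes the proof.
\end{proof}

The next lemma is the main step. Although $I$ and $I^-$ are sums over $T$ stages, their difference is small.

\begin{lem}[Entropy balance]\label{lem:balance}
$I^--I\le b$.
\end{lem}

\begin{proof}
For a finite measure $\zeta$ on triples $(t,x,z)$, let $\cH(\zeta)$ be its total mass times the conditional entropy of $t$ given $(x,z)$ under the normalized measure. Since $m$ and $m^-$ have the same $(t,x)$ marginal,
\begin{equation}\label{equ:b0}
I^--I=\cH(m)-\cH(m^-).
\end{equation}
Let $m^+$ be the image of $m$ under the step $(t,x,z)\mapsto(t+1,x',z)$, where $x'$ has law $\sum_a\pi(a\mid x,z)P(\cdot\mid x,a)$. This law does not depend on $t$, because the policy is stationary and the environment is time-homogeneous. By data processing,
\begin{equation}\label{equ:b1}
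\cH(m)\le\cH(m^+).
\end{equation}
Write $m^+=\zeta+\zeta'$, where $\zeta'$ is the part at time $T+1$. It has mass one. Under $m^+/\ell$, the indicator of $t=T+1$ is Bernoulli$(1/\ell)$, with entropy at most $(1+\log\ell)/\ell$. When this indicator is one, $t$ is known. The chain rule for entropy gives
\begin{equation}\label{equ:b2}
\cH(m^+)\le\cH(\zeta)+1+\log\ell .
\end{equation}
A subject who is present at time $t$ either was present at time $t-1$ or has just entered. Therefore $m^-=\zeta+\iota$, where $\iota(t,x,dz)=\bbP(S=t)\bbP(X_1=x)\mu(dz)$. Here $\cH(\iota)$ is the entropy $\operatorname{Ent}(S)$ of $S$. Conditioning on which of the two summands was drawn cannot increase entropy, so
\begin{equation}\label{equ:b3}
\cH(m^-)\ge\cH(\zeta)+\operatorname{Ent}(S).
\end{equation}
Combining \eqref{equ:b0}--\eqref{equ:b3} gives $I^--I\le1+\log\ell-\operatorname{Ent}(S)$. For $S=1$ this equals $1+\log T$. For uniform $S$ it is at most $1$.
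\end{proof}

We now turn to Gaussian noise. Laws are identified with their densities with respect to $\mu=N(0,I_d)$, and $\norm f_r=(\int|f|^rd\mu)^{1/r}$. Let $U_\sigma$ be the Ornstein--Uhlenbeck operator with correlation $\sigma$. We use the following inequalities, which hold in every dimension \citep{nelson1973,borell1982}:
\begin{align*}
\norm{U_\sigma f}_s&\le\norm f_r&&\text{if }1<r<s\text{ and }\sigma^2\le(r-1)/(s-1),\\
\norm{U_\sigma f}_s&\ge\norm f_r&&\text{if }f\ge0,\ s<r<1\text{ and }\sigma^2\le(1-r)/(1-s).
\end{align*}
For a density $f\in L^2(\mu)$ and $0<a<1$, Jensen's inequality under $f\,d\mu$ gives $\int f^{1+a}d\mu\le\norm f_2^{2a}$ and $\int f^{1-a}d\mu\ge\norm f_2^{-2a}$. For $0<\sigma<1$ and $0<\rho^2\le1/6$, it follows that
\begin{equation}\label{equ:hyper}
\norm{U_\sigma f}_2\le\norm f_2^{2\sigma^2},\qquad
\norm{U_\rho f-1}_4^2\le\norm f_2^{12\rho^2}-1,\qquad
\norm{1/U_\rho f}_2\le\norm f_2^{12\rho^2}.
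\end{equation}
The first bound uses $(r,s)=(1+\sigma^2,2)$. The second uses $\norm{U_\rho f-1}_4\le\norm{U_{\sqrt3\rho}f-1}_2$ and then the first. The third uses $(r,s)=(1-3\rho^2,-2)$.

Under Assumption~\ref{asp:gauss} with $\rho>0$, a step of $Z$ is a step of $U_\rho$ followed by the autoregressive step with matrix $B/\rho$. The latter preserves $\mu$, so it increases neither divergences nor $L^2$ norms of densities. Upper bounds on these quantities for $U_\rho$ therefore hold for $K$. If $\rho=0$, then $I=0$ and nothing needs proof.

\begin{lem}\label{lem:sdpi}
Under Assumption~\ref{asp:gauss}, let $T\ge3$ and $\rho^2\log T\le1/100$. For densities $p,q\in L^2(\mu)$,
\[
\KL(Kp\,\|\,Kq)\le C\rho^2\Big\{\KL(p\,\|\,q)\log T+\frac{\norm p_2+\norm q_2}{T}\Big\},
\]
where $C$ is universal.
\end{lem}

\begin{proof}
Let $M=\max(\norm p_2,\norm q_2)\ge1$, and let $\delta$ be the total variation distance between $p$ and $q$. We may assume $\delta>0$. Write $p-q=\delta(p'-q')$ with the densities $p'=(p-q)_+/\delta$ and $q'=(q-p)_+/\delta$. Their $L^2$ norms are at most $M/\delta$. Bounding $\KL$ by the $\chi^2$ divergence, and using Cauchy--Schwarz and \eqref{equ:hyper},
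\begin{align*}
\KL(Kp\,\|\,Kq)&\le\delta^2\norm{U_\rho p'-U_\rho q'}_4^2\,\norm{1/U_\rho q}_2\\
&\le4\delta^2\{(M/\delta)^{12\rho^2}-1\}M^{12\rho^2}
\le48\rho^2\delta^2\log(M/\delta)\,(M^2/\delta)^{12\rho^2}.
\end{align*}
The last step uses $e^v-1\le ve^v$. If $M\le T^2$ and $\delta\ge1/T$, the right side is at most $C\rho^2\delta^2\log T$, and $\delta^2\le\KL(p\,\|\,q)/2$. In the other cases we use $\rho^2\le1/100$ to bound it by
\[
48\rho^2\delta^{15/8}M^{1/4}\log(M/\delta)\le C\rho^2\delta M^{1/2}.
\]
If $\delta<1/T$ or $M>T^2$, then $\delta M^{1/2}\le M/T$.
\end{proof}

The history learns about the noise only through binary actions. This keeps the conditional densities small, whatever the dimension.

\begin{lem}\label{lem:norm}
Under Assumption~\ref{asp:gauss} with $\rho\le1/2$, consider any general environment and MSTP. Let $f_h$ be the density of $Z_{t-1}$ given $H_t=h$. Then $\bbE\norm{f_{H_t}}_2\le2$ for all $t$.
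\end{lem}

\begin{proof}
Let $g_h=\bbP(H_t=h)f_h$ and $v_t=\sum_h\norm{g_h}_2=\bbE\norm{f_{H_t}}_2$. Then $v_1=1$. If $h$ ends in state $x$, then
\[
g_{(h,a,x')}(z)=(Kg_h)(z)\,\pi(a\mid x,z)\,P_t(x'\mid h,a).
\]
There are two actions and $\sum_a\pi(a\mid x,z)^2\le1$. By Cauchy--Schwarz, $\sum_{a,x'}\norm{g_{(h,a,x')}}_2\le\sqrt2\norm{Kg_h}_2$. The first bound in \eqref{equ:hyper} and Jensen's inequality give
\[
v_{t+1}\le\sqrt2\,\bbE\norm{f_{H_t}}_2^{2\rho^2}\le\sqrt2\,v_t^{2\rho^2}.
\]
Since $2\rho^2\le1/2$, the claim follows by induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Under Assumption~\ref{asp:contract}, \eqref{equ:info} and Lemma~\ref{lem:balance} give $I\le\kappa I^-\le\kappa(I+b)$. So $I\le\kappa b/(1-\kappa)$, and (a) follows from Lemma~\ref{lem:reduce}.

For (b), we may assume that $\rho^2\log T$ is below a small universal constant, since values lie in $[0,1]$. The densities $p_{t,x}$ and $q_x$ are mixtures of the densities in Lemma~\ref{lem:norm}. By the triangle inequality,
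\[
\sum_{t,x}m(t,x)\norm{q_x}_2\le\sum_{t,x}m(t,x)\norm{p_{t,x}}_2\le2\ell\le2T .
\]
Summing Lemma~\ref{lem:sdpi} with the weights $m(t,x)$ and applying Lemma~\ref{lem:balance}, we obtain
\[
I\le C\rho^2(I^-\log T+4)\le C\rho^2\{(I+b)\log T+4\}.
\]
When $C\rho^2\log T\le1/2$, this gives $I\le C'\rho^2b\log T$. Lemma~\ref{lem:reduce} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rates}}

In this subsection, constants may depend on $\rho_0$. For the lower bounds, $Z$ is the two-state chain or a scalar Gaussian AR(1) process with coefficient $\rho$.

Fix integers $m\ge1$ and $W\ge2$, and an odd integer $k$. Consider the recall game with $k$ identical rounds in which each gadget has $m$ idle stages followed by at most $W$ waiting stages. If the coin is $1$, the gadget ends after the first waiting stage with action $1$, or after the last waiting stage if there is none. If the coin is $-1$, all $W$ waiting stages are used. A round lasts at most $m+W+2$ stages. The payoff $u$ is the indicator that a majority of the guesses are correct. By \eqref{equ:fair}, every noise-free MSTP has $\bbE u(Y)=1/2$.

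\begin{lem}\label{lem:wait}
Let $\Lambda=1$ for two-state noise and $\Lambda=\log W$ for Gaussian noise. In each environment of Lemma~\ref{lem:embed}, some threshold policy has
\[
\bbE u(Y)-\tfrac12\ge c\min(1,\rho\sqrt{k\Lambda})-CkW\rho^m,
\]
where $c$ and $C$ depend only on $\rho_0$.
\end{lem}

\begin{proof}
Use a threshold $a\ge0$ at the waiting stages and the threshold $0$ at the guess.

\emph{One round.} Suppose that the noise has its stationary law at the first waiting stage, and index it from there. Let $\sigma$ be the smaller of $W$ and the first $t$ with $Z_t>a$. Put $h_j(z)=\bbP(Z_{t+j}>0\mid Z_t=z)$, which decreases in $j$ for $z>0$. The round is won with probability $1/2+\eta$, where by the strong Markov property
\begin{equation}\label{equ:adv}
2\eta=\bbP(Z_{\sigma+1}>0)-\bbP(Z_{W+1}>0)\ge\bbE\big[\ind\{\sigma<W\}\{h_1(Z_\sigma)-h_2(Z_\sigma)\}\big].
\end{equation}
For two-state noise, take $a=0$. Then $2\eta\ge(\rho-\rho^2)/4\ge c\rho$.

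For Gaussian noise, take $a=\min\{1/\rho,\sqrt{(1-\rho_0)\log W}\}$. Here $h_j(z)=\Phi(r_jz)$, where $\Phi$ is the standard normal distribution function and $r_j=\rho^j/\sqrt{1-\rho^{2j}}$. We have $r_2\le r_1/\sqrt2$, and $r_1z\le2/\sqrt{1-\rho_0^2}$ for $z\le a+1$. Hence
\[
h_1(z)-h_2(z)\ge c\rho a\qquad\text{for }a\le z\le a+1 .
\]
All correlations among distinct $Z_t$ are at most $\rho_0$. By Slepian's inequality, for independent standard normal variables $N_0,N_1,\dots$,
\[
\bbP(\sigma<W)\ge\bbP\Big(\sqrt{\rho_0}\,N_0+\sqrt{1-\rho_0}\max_{1\le t<W}N_t>a\Big)
\ge\frac12\,\bbP\Big(\max_{1\le t<W}N_t>\sqrt{\log W}\Big)\ge c .
\]
The last probability is positive for each $W\ge2$ and tends to one. Given a past with no exceedance of $a$, the next observation is normal with mean at most $a$ and variance at most one. Conditionally on exceeding $a$, it exceeds $a+1$ with probability at most $e^{-1/2}$. So $\bbP(\sigma<W,\ Z_\sigma\le a+1)\ge c$. For both kinds of noise, \eqref{equ:adv} now gives
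\[
\eta\ge c\min(1,\rho\sqrt\Lambda).
\]

\emph{Independent rounds.} Consider the ideal process in which the noise is redrawn from its stationary law at the first waiting stage of every round. Its $Y_i$ are independent Bernoulli$(1/2+\eta)$. The probability of a majority, as a function of the success probability $v$, has derivative
\[
k\binom{k-1}{(k-1)/2}\{v(1-v)\}^{(k-1)/2}.
\]
This is nonnegative, and it is at least $c\sqrt k$ for $|v-1/2|\le1/(4\sqrt k)$. In the ideal process, therefore, $\bbE u(Y)-1/2\ge c\min(1,\eta\sqrt k)\ge c\min(1,\rho\sqrt{k\Lambda})$.

\emph{Coupling.} The first round has the same law in the actual and ideal processes. At least $m$ stages separate a guess from the next waiting stage, and their number is determined by the guess and the next coin. Given the noise value $z$ at the guess, the law of the noise at that waiting stage is within $C\rho^m(1+|z|)$ of stationarity in total variation. This is immediate for two-state noise. For Gaussian noise it follows from Pinsker's inequality applied to $N(\rho^jz,1-\rho^{2j})$ with $j\ge m$. In the ideal process, the noise at a guess has mean absolute value at most $W+1$. Coupling the rounds one at a time makes the two vectors $Y$ agree except with probability $CkW\rho^m$.
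\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
\emph{Upper bounds.} The Markov bounds follow from Theorem~\ref{thm:upper} and the fact that every gain is at most one. In a general environment, compare $\pi$ with the noise-free MSTP $\int\pi(a\mid x,z)\mu(dz)$. By the chain rule and data processing, the divergence between their laws of $(X_{1:T},A_{1:T})$ is at most
\[
\sum_{t=1}^T\bbE\KL(Kf_{H_t}\,\|\,\mu),
\]
where $f_h$ is the law of $Z_{t-1}$ given $H_t=h$. For two-state noise, each term is at most $\rho^2\log2$. For Gaussian noise with $\rho\le1/2$, Jensen's inequality, \eqref{equ:hyper} and Lemma~\ref{lem:norm} bound each term by
\[
\bbE\log\norm{Kf_{H_t}}_2^2\le4\rho^2\,\bbE\log\norm{f_{H_t}}_2\le4\rho^2\log2 .
\]
By Pinsker's inequality the gain is at most $C\rho\sqrt T$. This bound is trivial for $\rho>1/2$.

\emph{Lower bounds.} The first term in Lemma~\ref{lem:wait} is at least $c\rho$. The second is thus at most half of the first whenever
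\begin{equation}\label{equ:small}
kW\rho^{m-1}\le c_1,
\end{equation}
where $c_1>0$ depends only on $\rho_0$.

For $G^{\fin}_{\Mar}$, take $m=W=\lceil T^{1/4}\rceil$, and let $k$ be the largest odd integer with $3^k\le\sqrt T$. For large $T$, we have $k\asymp\log W\asymp\log T$, condition \eqref{equ:small} holds for all $\rho\le\rho_0$, and $D=k(m+W+2)+1\le\sqrt T$. Lemmas~\ref{lem:embed}(b) and~\ref{lem:wait} give the middle column. For $G^{\av}_{\Mar}$, take the same $m$ and $W$ with $k=1$, so that $u(Y)=Y_1$. Lemmas~\ref{lem:embed}(c) and~\ref{lem:wait} give the first column.

For general environments, take $W=2$ and a constant $m\ge3$ with $2\rho_0^{m-3}\le c_1$. Let $k$ be the largest odd integer not exceeding $\min\{\rho^{-2},T/(4m+16)\}$. For large $T$, we have $k\asymp\min(\rho^{-2},T)$, condition \eqref{equ:small} holds, and $D=k(m+4)+1\le T/2$. Lemmas~\ref{lem:embed}(a) and~\ref{lem:wait} give the last column.
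\end{proof}

\subsection{Proofs of Corollary~\ref{cor:false} and Theorem~\ref{thm:repair}}

\begin{proof}[Proof of Corollary~\ref{cor:false}]
By Theorem~\ref{thm:exact}(c), there is a Markov environment in which a threshold policy, with thresholds $c_x$, has average reward $V_0+3c$. Here $V_0$ is the best noise-free value and $c>0$. The function $z-c_x-\sqrt\tau$ is linear in $z$ and the state indicators. Normalize its coefficient vector to length one. As $\tau\to0$, the resulting policy in $\Pi$ converges pointwise to the threshold policy. By dominated convergence, its value is at least $V_0+2c$ for all small $\tau$.

Fix such a $\tau$. The value is continuous on the unit ball of coefficients, so the set on which it is at least $V_0+c$ is compact. This set contains every policy within $c$ of the maximum, and it does not meet $\{\gamma=0\}$. Hence $|\gamma|$ has a positive minimum on it.
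\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:repair}]
(a) Write $V(\alpha,\beta,\gamma)$ for the value of \eqref{equ:logistic}, and let $\alpha^Z_t=\alpha_t+\gamma^\top Z_t$. Conditioning on $Z$ gives
\[
V(\alpha,\beta,\gamma)=\bbE\,V(\alpha^Z,\beta,0).
\]
Every $(\alpha^Z,\beta,0)$ is feasible when $\cS=\bbR^T$, which proves the first claim. If $(\alpha,\beta,\gamma)$ is a maximizer, then so is $(\alpha^Z,\beta,0)$ for almost every $Z$. Uniqueness forces $\gamma=0$.

(b) Let $v$ be a unit vector orthogonal to $\cS$, and let $M>0$. Take the deterministic trend $Z_t=Mv_t$. Let $X_t=M(-v_t+\epsilon_t/\sqrt T)$ for independent fair signs $\epsilon_t$, and let $R_t=\ind\{A_t=\epsilon_t\}$. With $\alpha=0$ and $\beta=\gamma=1/\sqrt2$, the average reward is $\operatorname{expit}\{M/(\tau\sqrt{2T})\}$, which tends to one as $M\to\infty$.

Now let $\gamma=0$. Since $\alpha\perp v$, we have $\norm{\alpha-\beta Mv}_2\ge|\beta|M$. So some stage $t$ has $|\alpha_t-\beta Mv_t|\ge|\beta|M/\sqrt T$. At that stage the two possible values of $\alpha_t+\beta X_t$ lie on the same closed side of zero, and therefore $\bbE R_t\le3/4$. Every policy with $\gamma=0$ thus has average reward at most $1-1/(4T)$. Taking $M$ large completes the proof.
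\end{proof}

\end{document}
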